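\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem{Rule}{Rule}

\def\C{\mathcal{C}}
\def\X{\mathcal{X}}
\def\Cq{\C_{clique}}
\def\Cc{\C_{comp}}
\def\Ca{\C_{all}}
\def\Cs{\C_{*}}

\begin{document}

\title{Challenges to Communities:\\
A Short Proof and a Correction of the Taxonomy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the taxonomy theorem of Borgs, Chayes, Marple and Teng for
communities in preference networks. In its 2014 form, the theorem says that
the rules obeying eight axioms form a lattice, whose bottom is the Clique Rule
and whose top is the Comprehensive Rule. The claim about the top is false: on
a network of three people, the Comprehensive Rule violates the axiom of
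Coherence Robustness of Members.

We determine the true top, and derive the corrected theorem from one short
lemma. The same proof shows that the original conclusion holds once that axiom
is omitted, and so gives the six-axiom theorem published in 2016 at full
strength. A direct reduction from Vertex Cover shows that membership is
coNP-complete for both the Comprehensive Rule and its replacement.
\end{abstract}

\section{Introduction: Classifying Community Rules}

A basic question about a social network is which of its subsets deserve to be
called communities. One way to approach it is to list the properties that any
answer should have, and then to describe all the answers that have them. For
voting \cite{Arrow} and for clustering \cite{Kleinberg}, this method produced
impossibility theorems. Borgs, Chayes, Marple and Teng \cite{BCMT14} applied
it to communities and found a whole lattice of admissible rules. Their
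description of that lattice, the \emph{taxonomy theorem}, is the subject of
this paper.

\subsection{Preference Networks and Rules}

The underlying model is due to Balcan et al.\ \cite{B3CT}. All ground sets
below are non-empty finite subsets of one fixed countable set.

\begin{definition}[Networks and Rules]
A \emph{preference network} $A=(V,\Pi)$ gives each $s\in V$ a ranking, that
is, a bijection $\pi_s:V\to\{1,\dots,|V|\}$. We write $u\succ_s v$ when
$\pi_s(u)<\pi_s(v)$. A \emph{candidate} is a pair $(A,S)$ with
$\emptyset\ne S\subseteq V$; its \emph{members} are the elements of $S$, and
its \emph{outsiders} are those of $V-S$. A \emph{community rule} is a set
$\C$ of candidates, and $S\in\C(A)$ means $(A,S)\in\C$.
\end{definition}

We display a ranking as a list with the favorite first, and use $\pi'_s$ and
$\succ'_s$ for a second profile $\Pi'$. Since rules are sets, they can be
compared, united and intersected.

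\subsection{Highlights}

\subsubsection*{The theorem and its correction}

The taxonomy theorem \cite[Theorems 5 and 6]{BCMT14} concerns the eight axioms
recalled in Section~\ref{sec:axioms}. It makes the following assertions.
\begin{enumerate}
\item The rules satisfying all eight axioms form a bounded lattice under union
and intersection, and its bottom is the Clique Rule $\Cq$.
\item Each of these rules is contained in the Comprehensive Rule $\Cc$.
\item $\Cc$ satisfies all eight axioms, and is therefore the top.
\item Without Group Stability and Self-Approval, one obtains a lattice running
from $\Cq$ to the rule $\Ca$ that accepts every candidate.
\end{enumerate}
The theorem cannot be proved exactly as stated, because assertion~3 is false
(Proposition~\ref{prop:counter}). We prove assertions 1, 2 and 4 unchanged,
and replace assertion~3 by an explicit description of the top. We also show
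that $\Cc$ fails only one axiom, Coherence Robustness of Members, and that it
is the top for the remaining seven.

The conference version \cite{BCMT16} omits both coherence axioms, so the
counterexample does not affect it. Its six-axiom theorem, which we take in the
form reproduced in \cite[Section II]{Zeng}, is a special case of
Theorems~\ref{thm:ends} and~\ref{thm:lattice}. We know of no earlier account
of the counterexample or of the eight-axiom top.

\subsubsection*{The proof and earlier work}

The argument in \cite{BCMT14} goes through a sorting criterion for
lexicographic preference and an Intersection Lemma, which treats Group
Stability and Self-Approval as separate cases. Closure under the lattice
operations is then checked for the axioms in turn, and the verification of the
Clique Rule is left to the reader. Zeng et al.\ \cite{Zeng} also proceed
through an intersection lemma, for a variant of the six-axiom system.

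We use a single kind of objection to a candidate, called a \emph{challenge}.
The bottom and both tops are defined by the absence of suitable challenges, so
one lemma, with a few lines per axiom, serves all three. The lattice property
follows from the logical form of the axioms alone, and a corrected
Intersection Lemma comes out at the end. Section~\ref{sec:taxonomy} contains
the whole proof and quotes no other result.

Several ingredients are not new. Challenges generalize the witnesses of
\cite{BCMT14}. That paper also has the contrapositive treatment of
Monotonicity, the idea of passing to the extreme elements of a shared order,
and the argument that every clique must be accepted. The lattice step is the
classical observation that the up-sets of a preorder form a ring of sets
\cite{Birkhoff}. The closest relative of our \emph{full} challenges is the
strong group stability of \cite{Zeng}. There the objectors agree on whom to
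expel but may differ on whom to admit; here it is the other way round.

\section{Communities: The Eight Axioms}\label{sec:axioms}

In this section, we restate the axioms of \cite{BCMT14} for a rule $\C$. For
disjoint non-empty sets $G,H\subseteq V$, say that $s$
\emph{lexicographically prefers} $H$ to $G$ if some bijection $f:H\to G$ has
$h\succ_s f(h)$ for every $h\in H$. The first two axioms exclude certain
candidates.

\begin{axiom}[{\sf Group Stability (GS)}]
If $S\in\C(A)$ and $\emptyset\ne G\subsetneq S$, then no set of outsiders is
lexicographically preferred to $G$ by everyone in $S-G$.
\end{axiom}

\begin{axiom}[{\sf Self-Approval (SA)}]
If $S\in\C(A)$, then no set of outsiders is lexicographically preferred to $S$
by everyone in $S$.
\end{axiom}

The next one requires certain candidates to be accepted.

\begin{axiom}[{\sf World Community (WC)}]
$V\in\C(V,\Pi)$ always holds.
\end{axiom}

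The other five carry acceptance from one candidate to another.

\begin{axiom}[{\sf Anonymity (A)}]
Relabeling a candidate by a permutation of $V$ does not change whether it
belongs to $\C$.
\end{axiom}

\begin{axiom}[{\sf Embedding (Emb)}]
Suppose everyone in $W\subseteq V$ ranks all of $W$ above all of $V-W$, and
let $A|_W$ be the network obtained from $A$ by deleting $V-W$. Then
$S\in\C(A)\Leftrightarrow S\in\C(A|_W)$ for every non-empty $S\subseteq W$.
\end{axiom}

\begin{axiom}[{\sf Monotonicity (Mon)}]
Suppose $u\succ'_s v$ implies $u\succ_s v$ for all $s,u\in S$ and $v\in V$.
Then $S\in\C(V,\Pi')$ implies $S\in\C(V,\Pi)$.
\end{axiom}

\begin{axiom}[{\sf Coherence Robustness of Non-Members (CRNM)}]
Suppose that in $\Pi'$ all members of $S$ put $V-S$ in the same order, and
that $\pi_s(u)=\pi'_s(u)$ for all $s,u\in S$. Then $S\in\C(V,\Pi')$ implies
$S\in\C(V,\Pi)$.
\end{axiom}

Call a candidate \emph{coherent} if all members of $S$ put $S$ itself in the
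same order.

\begin{axiom}[{\sf Coherence Robustness of Members (CRM)}]
Suppose that $S$ is coherent in $\Pi'$, and that $\pi_s(v)=\pi'_s(v)$ for all
$s\in S$ and $v\in V-S$. Then $S\in\C(V,\Pi')$ implies $S\in\C(V,\Pi)$.
\end{axiom}

Each of these five axioms is a list of implications
$(A',S')\in\C\Rightarrow(A,S)\in\C$, where an equivalence counts as two
implications. We call these the \emph{moves} of the axiom and write
$(A',S')\to(A,S)$. A rule satisfies the axiom exactly when it is closed under
its moves.

\section{The Taxonomy of Rules}\label{sec:taxonomy}

In this section, we first introduce the extreme rules and give the
counterexample. We then find the least and greatest admissible rules, and
finish with the lattice structure.

\subsection{Challenges and the Extreme Rules}

\begin{Rule}[Clique Rule]
$S\in\Cq(A)$ if each member ranks all members above all outsiders.
\end{Rule}

\begin{Rule}[Comprehensive Rule]
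$S\in\Cc(A)$ if $(A,S)$ is excluded by neither {\sf GS} nor {\sf SA}.
\end{Rule}

Thus a rule satisfies {\sf GS} and {\sf SA} exactly when it is contained in
$\Cc$.

\begin{proposition}\label{prop:counter}
$\Cc$ violates {\sf CRM}.
\end{proposition}

\begin{proof}
Let $V=\{a,b,x\}$ and $S=\{a,b\}$, let $\pi_x=\pi'_x$ be arbitrary, and put
\[
\pi'_a=[b,x,a],\qquad \pi_a=[a,x,b],\qquad \pi'_b=\pi_b=[b,a,x].
\]
In $\Pi'$, each member prefers the other member to $x$, so {\sf GS} does not
exclude $S$. Nor does {\sf SA}, as there is only one outsider. Hence
$S\in\Cc(V,\Pi')$. Both members rank $b$ above $a$ in $\Pi'$, and $x$ has the
same positions in both profiles, so {\sf CRM} demands $S\in\Cc(V,\Pi)$. But
$x\succ_a b$, so {\sf GS} with $G=\{b\}$ excludes $S$ in $\Pi$.
\end{proof}

The faulty step is in the {\sf CRM} case of \cite[Lemma 1]{BCMT14}. There $G$
is replaced by the set $T$ of the $|G|$ lowest members, and a hypothesis known
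for $s\in S-G$ is applied to $s\in S-T$. In the example, $G=\{b\}$ and
$T=\{a\}$.

The example also suggests the repair. A {\sf CRM} move can change \emph{which}
members someone would trade for given outsiders, but not \emph{how many}. We
therefore let each objector choose whom to trade.

\begin{definition}[Challenges]
A \emph{challenge} to $(A,S)$ consists of a non-empty \emph{jury}
$J\subseteq S$, a non-empty set $H\subseteq V-S$, and injections $f_s:H\to S$
for $s\in J$, such that
\[
h\succ_s f_s(h)\qquad\text{for all } s\in J,\ h\in H.
\]
Put $T(J)=S-J$ if $J\ne S$, and $T(S)=S$. The challenge is \emph{full} if
$|H|=|T(J)|$, and \emph{focused} if $f_s(H)=T(J)$ for every $s\in J$.
\end{definition}

Focused challenges are full. A focused challenge is precisely a violation of
{\sf GS} (if $J\ne S$) or of {\sf SA} (if $J=S$). Moreover, one member who
prefers one outsider to one member already provides a challenge. Hence
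\begin{align*}
\Cq&=\{\text{candidates with no challenge}\},\\
\Cc&=\{\text{candidates with no focused challenge}\}.
\end{align*}

\begin{Rule}[Corrected Comprehensive Rule]
$\Cs$ is obtained from $\Cc$ by removing the coherent candidates that have a
full challenge.
\end{Rule}

Note that $\Cq\subseteq\Cs\subseteq\Cc$.

\subsection{From the Bottom to the Top}

\begin{lemma}[Pull-Back Lemma]\label{lem:pull}
Let $(A',S')\to(A,S)$ be a move. If $(A,S)$ has a challenge, then so does
$(A',S')$. The same holds for full challenges and, if the move comes from an
axiom other than {\sf CRM}, for focused challenges.
\end{lemma}

\begin{proof}
Take a challenge $(J,H,(f_s))$ to $(A,S)$. For {\sf A}, relabel it. In the
other cases $S'=S$, and we find a challenge to $(A',S)$ with the same $J$, the
same $|H|$ and, except for {\sf CRM}, the same images $f_s(H)$.

{\sf Emb}: No member prefers anyone outside $W$ to a member, so the two
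candidates have the same challenges.

{\sf Mon}: By contraposition, $h\succ_s f_s(h)$ implies $h\succ'_s f_s(h)$.
Keep the challenge.

{\sf CRM}: Outsiders have the same positions in $\pi_s$ and $\pi'_s$, so the
members fill the same set of positions. Keep $H$, and replace $f_s(h)$ by the
member whose position in $\pi'_s$ is $\pi_s(f_s(h))$.

{\sf CRNM}: Let $k=|H|$, and let $z_1,\dots,z_k$ be the first $k$ outsiders in
the order shared by the members in $\Pi'$. Given $s\in J$, list $H$ as
$h_1\succ_s\dots\succ_s h_k$. The outsiders fill the same set of positions in
$\pi_s$ and $\pi'_s$. In $\pi'_s$ the $i$th of these positions holds $z_i$,
while in $\pi_s$ the outsider $h_i$ is in the $i$th or a later one. So
\[
\pi'_s(z_i)\le\pi_s(h_i)<\pi_s(f_s(h_i))=\pi'_s(f_s(h_i)).
\]
Use the set $\{z_1,\dots,z_k\}$ and the maps $z_i\mapsto f_s(h_i)$.
\end{proof}

\begin{theorem}[Taxonomy: The Extreme Rules]\label{thm:ends}
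Let $\X$ be a subset of the eight axioms that includes {\sf WC}, {\sf A},
{\sf Emb} and {\sf Mon}. The least rule satisfying $\X$ is $\Cq$. The greatest
is
\begin{itemize}
\item[(a)] $\Ca$, if $\X$ includes neither {\sf GS} nor {\sf SA};
\item[(b)] $\Cc$, if $\X$ includes {\sf GS} and {\sf SA} but not {\sf CRM};
\item[(c)] $\Cs$, if $\X$ includes {\sf GS}, {\sf SA} and {\sf CRM}.
\end{itemize}
In particular, $\Cq$ and $\Cs$ satisfy all eight axioms, and every rule $\C$
that does so obeys $\Cq\subseteq\C\subseteq\Cs\subsetneq\Cc$.
\end{theorem}

\begin{proof}
A candidate without outsiders has no challenge, so all four named rules
satisfy {\sf WC}. The three contained in $\Cc$ satisfy {\sf GS} and {\sf SA}.

By Lemma~\ref{lem:pull}, $\Cq$ is closed under all moves. If $\C$ satisfies
$\X$ and $S\in\Cq(A)$, then $S\in\C(A|_S)$ by {\sf WC}, and so $S\in\C(A)$ by
{\sf Emb}. Thus $\Cq$ is least.

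Part (a) holds because $\Ca$ is closed under all moves. For (b),
Lemma~\ref{lem:pull} shows that $\Cc$ is closed under the moves of the four
axioms other than {\sf CRM}, and $\Cc$ contains every rule satisfying {\sf GS}
and {\sf SA}.

For (c), we first check that $\Cs$ is closed under all moves. Up to
relabeling, the moves of those four axioms leave each member's order on $S$
unchanged (for {\sf Mon}, take $v\in S$). They therefore neither create nor
destroy coherence, and preserve $\Cs$ by Lemma~\ref{lem:pull}. A {\sf CRM}
move starts at a coherent candidate. If that candidate is in $\Cs$, it has no
full challenge. By the lemma, the candidate it leads to has none either, and
so is in $\Cs$.

Conversely, let $\C$ satisfy $\X$, so that $\C\subseteq\Cc$. Suppose a
coherent $(A,S)\in\C$ has a full challenge. In the ranking of each $s\in J$,
permute the members among their positions so that $T(J)$ takes the places of
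$f_s(H)$; the two sets have equal size. This is a {\sf CRM} move, so the new
candidate is in $\C$. But now every $s\in J$ lexicographically prefers $H$ to
$T(J)$, which is a focused challenge and contradicts $\C\subseteq\Cc$. Hence
$\C\subseteq\Cs$. Finally, $\Cs\ne\Cc$ by Proposition~\ref{prop:counter}.
\end{proof}

\subsection{The Lattice of Rules}

\begin{theorem}[Taxonomy: The Lattice]\label{thm:lattice}
For $\X$ as in Theorem~\ref{thm:ends}, the union and the intersection of any
non-empty family of rules satisfying $\X$ again satisfy $\X$. These rules
therefore form a complete, distributive lattice, which is in particular
bounded.
\end{theorem}

\begin{proof}
Every axiom is a list of requirements of the forms $p\in\C$, $p\notin\C$ and
$p\in\C\Rightarrow q\in\C$, for fixed candidates $p$ and $q$. Each such
requirement passes from a non-empty family of sets to its union and its
intersection. At least one rule satisfies $\X$, namely $\Cq$.
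\end{proof}

This completes the proof of the taxonomy theorem. It also gives a corrected
Intersection Lemma: if $\C$ satisfies any one of the axioms other than
{\sf GS} and {\sf SA}, then by the argument just given so does $\C\cap\Cs$,
and $\C\cap\Cs$ satisfies {\sf GS} and {\sf SA} because it lies in $\Cc$.

\section{Complexity of the Top Rules}

In this section, we show that the correction does not change the complexity of
the top. Hardness for $\Cc$ is proved in \cite[Theorem 10]{BCMT14}, by
reducing 3-SAT to the self-approval problem and then padding the network. One
reduction from Vertex Cover is enough for both rules. Pitting $k$ dummies
against a cover or hitting set is a familiar device in committee elections;
see \cite{ALM,SDM} for related hardness results.

\begin{theorem}
Given $A$ and $S$, deciding whether $S\in\Cc(A)$ is coNP-complete, and so is
deciding whether $S\in\Cs(A)$.
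\end{theorem}

\begin{proof}
Coherence, and the validity of a given full or focused challenge, can be
checked in polynomial time. So both problems are in coNP.

Given a graph $(U,E)$ with $E\ne\emptyset$ and an integer $1\le k\le|U|$, it
is NP-complete to decide whether some set of $k$ vertices meets every edge
\cite{Karp}. Let $K=\{g_1,\dots,g_k\}$ consist of new elements, let $V$ be the
disjoint union of $E$, $K$ and $U$, and let $S=E\cup K$. The members rank $V$
as follows:
\begin{align*}
g\in K:&\quad K\ \succ\ E\ \succ\ U,\\
e=uv\in E:&\quad E\ \succ\ \{u,v\}\ \succ\ g_1\ \succ\ U-\{u,v\}\ \succ\
K-\{g_1\}.
\end{align*}
The orders within blocks and the rankings of outsiders are arbitrary. The
candidate is not coherent, so $\Cc$ and $\Cs$ both reject it exactly when it
has a focused challenge.

In any challenge, $J\subseteq E$, since the members of $K$ rank the outsiders
last. Also $f_e(H)\subseteq K$ for $e\in J$, since $e$ ranks $E$ first. If the
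challenge is focused, then $S-J=f_e(H)\subseteq K$, which forces $J=E$ and
$f_e(H)=K$ for all $e$. The vertex $f_e^{-1}(g_1)$ is then an endpoint of $e$,
so $H$ is a vertex cover of size $k$.

Conversely, let $H$ be a vertex cover of size $k$. For each $e\in E$, let
$f_e$ send an endpoint of $e$ in $H$ to $g_1$, and the rest of $H$ bijectively
to $K-\{g_1\}$. This is a focused challenge with jury $E$.
\end{proof}

\section{Remarks}

The rules $\Cs$ and $\Cc$ differ only on sets whose members agree completely
about one another. If everyone in $A$ ranks herself first, then only
singletons are coherent, and every full challenge to a singleton is focused.
On such networks $\Cs(A)=\Cc(A)$, so the top is the one described in
\cite{BCMT14}.

The proof also shows what is needed to accommodate a further axiom made of
moves. Closure under unions and intersections is automatic, and $\Cc$ obeys
the new axiom exactly when the existence of a focused challenge pulls back
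along its moves. Of the five axioms of this kind in Section~\ref{sec:axioms},
only {\sf CRM} fails that test.

\end{document}
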